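# Scale-Independent Multi-Objective Learning: A Dictatorship Theorem and Its Exact Memory Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-gradient methods are meant to train one policy for several rewards, with no preference among the rewards and regardless of their units. We determine how much memory this requires when gradients are noisy. Take any rule that turns past stochastic gradients into an update and forgets them exponentially fast, as fixed batches and moving averages do. Unless some smooth problem keeps the rule away from Pareto stationarity forever, its mean update always descends one fixed linear combination of the objectives, and that combination is unique. If the rule is scale-independent, the combination is a single objective. More generally, let the influence of samples older than $k$ decay like $e^{-c\omega(k)}$. A symmetric, scale-independent, convergent rule exists if and only if $\sum_k\sqrt{\omega(k)}/k^{3/2}<\infty$. The borderline is $\omega(k)=k/\log^2k$.

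## 1 Introduction

When an agent has several rewards, a weighted sum makes the learned policy depend on the weights and on the units of the rewards. Amidzadeh (2023) proposes the actor-critic method MO-A2C to remove both dependencies. It combines policy gradients using the minimum-norm weights of Schäffler et al. (2002) and Désidéri (2012), estimated by a moving average over episodes. Its convergence analysis, however, uses weights computed from exact gradients, and its scale independence is supported only by experiments. This leaves open whether any method of this kind can have both properties.

With exact gradients the two properties are compatible. Navon et al. (2022) obtain a scale-independent direction from Nash bargaining. Hu et al. (2026) show that alignment with the gradient of a surrogate, often a weighted sum, is sufficient for convergence.

With noise, Liu and Vicente (2021) observe that the minimum-norm direction is biased, and Zhou et al. (2022) show that several popular methods need not converge. The known remedies let the batch size or the averaging time grow (Liu and Vicente, 2021; Zhou et al., 2022; Fernando et al., 2023; Chen et al., 2023). For one objective, Reddi et al. (2018) trace a failure of Adam to its short memory. These results concern particular algorithms.

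There are also general obstructions of other kinds. Letcher (2021) treats games in which each loss has its own parameters. Boudou et al. (2026) show that only positively affine aggregation always preserves monotonicity of gradient fields, which convergence does not require. Empirically, Kurin et al. (2022) find that specialized multi-task optimizers do not improve on a well-regularized sum.

We study all time-homogeneous aggregation rules at once and assume no continuity, convexity or rotation invariance of the rule. Our results are the following.

(1) Every convergent rule that forgets fast enough has a unique hidden preference vector. Without one, the rule either fails to improve any objective at some non-stationary point or has an attracting cycle away from stationarity.

(2) For a scale-independent rule, the hidden preference puts all its weight on one objective. Thus no fixed batch size or exponential forgetting rate gives a symmetric, scale-independent, convergent method.

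(3) We find the exact forgetting rate at which this obstruction ends, and construct a rule with all three properties for every slower rate.

Results (1) and (2) parallel the weighted-sum theorem of Harsanyi (1955) and the dictatorship theorems of Arrow (1951) and Sen (1970), with convergence in place of the rationality axioms. The link between exponential tails and analyticity comes from Nacu and Peres (2005), whose sample-doubling idea also enters our construction. We further use the ideas of quasi-analyticity through approximation (Beurling, 1989) and of convex integration (Gromov, 1986).

**Notations:** There are $r$ objectives and $n$ parameters. We write $\Delta$ for the probability simplex in $\mathbb R^r$, $e_j$ for its vertices, and $\mathbf 1$ for the all-ones vector. Vector inequalities are componentwise. Positive constants $C,c$ may change from line to line.

## 2 Background

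### 2.1 Multi-Objective Policy Gradients

In a multi-objective Markov decision process, let $J_j(\theta)$ be the negative expected $j$-th return of a policy $\pi_\theta$, where $\theta\in\mathbb R^n$. An episode gives an $n\times r$ matrix whose $j$-th column is
$$-\sum_t\nabla\log\pi_\theta(a_t|s_t)\,\hat A_j(s_t,a_t),$$
with $\hat A_j$ an estimated advantage. Following Amidzadeh (2023), we model this matrix only as an unbiased estimate of $\nabla J=[\nabla J_1,\dots,\nabla J_r]$. Put
$$\sigma(G)=\min_{\alpha\in\Delta}\|G\alpha\|.$$
A point $\theta$ is *Pareto stationary* if $\sigma(\nabla J(\theta))=0$.

### 2.2 Aggregation Rules

An *alphabet* is a finite set $\mathcal X\subset\mathbb R^{n\times r}$. Let $\mathcal P(\mathcal X)$ be the set of probability laws on $\mathcal X$ whose support lies in no affine hyperplane. It is convex and relatively open among all laws on $\mathcal X$. Let $\mathcal P$ be the union of these sets over all alphabets. The mean of a law $p$ is $G(p)$, with columns $g_j(p)$.

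A *rule* assigns a vector $\Phi(x_1,x_2,\dots)\in\mathbb R^n$ to each sequence with values in an alphabet. We require only that it be bounded and Borel on each $\mathcal X^{\mathbb N}$. At iteration $i$ the learner draws $B$ samples and sets
$$\theta_{i+1}=\theta_i-\mu_i\Phi_i. \tag{1}$$
Here $\Phi_i$ is $\Phi$ applied to all samples drawn so far, newest first, padded with zero matrices. The *mean update* is
$$m(p)=\mathbb E\,\Phi(X_1,X_2,\dots),\qquad X_k\ \text{independent with law }p.$$

We call a rule:

- *scale-independent* if $\Phi(x_1D,x_2D,\dots)=\Phi(x_1,x_2,\dots)$ for all positive diagonal matrices $D$;
- *symmetric* if the same identity holds for all permutation matrices $D$;
- *conflict-free* if $\langle g_j(p),m(p)\rangle\ge0$ for all $j$ and all $p\in\mathcal P$.

### 2.3 Memory

A *profile* is a function $\omega:\mathbb N\to(0,\infty)$ with $\omega(k)/k$ nonincreasing and $\omega(k)/\sqrt k$ nondecreasing. Given $\mathcal X$, let $\operatorname{osc}_k(x_1,\dots,x_k)$ be the diameter of the set of values of $\Phi$ on sequences in $\mathcal X^{\mathbb N}$ that begin with $x_1,\dots,x_k$.

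The rule *has profile $\omega$* if, for every $\mathcal X$ and every compact $K\subset\mathcal P(\mathcal X)$, there are $C,c>0$ with
$$\mathbb E_p\operatorname{osc}_k\le Ce^{-c\omega(k)}\qquad(p\in K,\ k\ge1). \tag{2}$$
Finite windows and the usual moving-average rules have profile $\omega(k)=k$; see Section 5. Define
$$S(\omega)=\sum_{k\ge1}\frac{\sqrt{\omega(k)}}{k^{3/2}},\qquad \omega_l=\omega(2^l),\qquad d_l=\sqrt{\omega_l/2^l}.$$
Then $d_l$ is nonincreasing and $\sqrt2\le\omega_{l+1}/\omega_l\le2$. By Cauchy condensation, $S(\omega)<\infty$ if and only if $\sum_ld_l<\infty$.

## 3 A Scale-Independent Multi-Objective Algorithm

Suppose that $S(\omega)<\infty$, and put $\varepsilon_l=\sum_{t\ge l}d_t$. Our rule proposes directions from recent samples and lets older samples veto them. It starts from the following standard fact (Schäffler et al., 2002).

**Lemma 3.1.** *The minimum-norm point $u$ of $\operatorname{conv}\{v_1,\dots,v_r\}$ depends continuously on the $v_j$ and satisfies $\langle u,v_j\rangle\ge\|u\|^2$ for all $j$.*

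### 3.1 Proposals

Let $Z_l$ be the mean of $x_1,\dots,x_{2^l}$, with columns $z_{l,j}$. Let $s_{l,j}$ be the largest norm of the $j$-th column among these samples. The proposal $u_l$ is the minimum-norm point of $\operatorname{conv}\{z_{l,j}/s_{l,j}\}_{j=1}^r$, or zero if some $s_{l,j}=0$. Note that $\|u_l\|\le1$.

### 3.2 Vetoes

For $t\ge l$, let
$$Y_{l,t}=u_l\cdot\mathbb I\big\{\langle u_l,z_{\nu,j}\rangle>\varepsilon_\nu s_{l,j}\ \text{ for all }j\text{ and all }l\le\nu\le t\big\}.$$
Let $\operatorname{Sym}_t$ average a function over all permutations of its first $2^t$ arguments. Our algorithm is (1) with the rule
$$\Phi^\omega=\sum_{l\ge0}2^{-l}e^{-\omega_l}\Big[Y_{l,l}+\sum_{t\ge l}\operatorname{Sym}_{t+1}(Y_{l,t+1}-Y_{l,t})\Big]. \tag{3}$$
Averaging over permutations leaves the mean update unchanged, and it makes the effect of old samples uniformly small.

## 4 Convergence Analysis

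Throughout, $r\ge2$ and $n\ge\max\{r,3\}$. A *problem* consists of objectives and noise satisfying the first two assumptions below.

**Assumption 1:** Each $J_j$ is smooth and bounded below, with bounded first and second derivatives.

**Assumption 2:** Given the past, the samples of iteration $i$ are independent with law $p_{\theta_i}$. The map $\theta\mapsto p_\theta$ is Lipschitz, takes values in a compact subset of some $\mathcal P(\mathcal X)$, and satisfies $G(p_\theta)=\nabla J(\theta)$.

**Assumption 3:** The batch size $B\ge1$ and an exponent $a\in(1/2,1]$ are fixed. The learning rates are $\mu_i=\mu(i+1)^{-a}$, where $0<\mu\le1$.

The noise is therefore unbiased, bounded and nondegenerate. We do not assume convexity, since bounded nonconstant returns cannot be convex on $\mathbb R^n$.

A rule **converges** if $\sigma(\nabla J(\theta_i))\to0$ almost surely for every problem, every $\theta_0$ and every $\mu$. It **fails** if there are a problem, an $\varepsilon>0$ and a nonempty open set of initial points for which
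$$\mathbb P\Big(\inf_i\sigma(\nabla J(\theta_i))\ge\varepsilon\Big)\ge1-O(\mu).$$

**Theorem 4.1 (hidden preference).** *Let $\Phi$ have a profile with $S(\omega)=\infty$. If $\Phi$ does not fail, there is exactly one $w\in\Delta$ such that*
$$\langle G(p)w,\ m(p)\rangle\ge0\qquad\text{for all }p\in\mathcal P. \tag{4}$$
*On every problem, $w^\top J(\theta_i)$ then converges almost surely, and*
$$\mathbb E\sup_{i\le k}\big[w^\top J(\theta_k)-w^\top J(\theta_i)\big]=O(\mu). \tag{5}$$

*Proof.* See Appendix B. ∎

The vector $w$ depends on the rule alone. It also determines behavior at Pareto stationary points: equation (10) below shows that, when the gradients are directly opposed, the rule generically keeps lowering $w^\top J$ at the expense of some objective.

**Corollary 4.1 (dictatorship).** *Under the hypotheses of Theorem 4.1, a rule that does not fail is not conflict-free. If it is scale-independent, then $w=e_j$ for some $j$. If it is symmetric, then $w=\mathbf 1/r$. Hence every symmetric, scale-independent rule with such a profile fails.*

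*Proof.* A conflict-free rule satisfies (4) for every $w\in\Delta$, contrary to uniqueness.

Suppose $\Phi$ is invariant under a positive diagonal or permutation matrix $D$. If $X$ has law $p$, the law of $XD$ has mean $G(p)D$ and mean update $m(p)$. So $Dw$ also satisfies (4), and uniqueness makes $Dw$ proportional to $w$. A diagonal $D$ with distinct entries forces $w$ to be a vertex. The permutations force $w=\mathbf 1/r$. ∎

The condition on the profile cannot be weakened.

**Theorem 4.2.** *If $S(\omega)<\infty$, then $\Phi^\omega$ has profile $\omega$, is symmetric, scale-independent and conflict-free, and converges. On every problem, $J(\theta_i)$ converges almost surely and (5) holds for every $w\in\Delta$.*

*Proof.* See Appendix C. ∎

**Corollary 4.2 (exact threshold).** *A symmetric, scale-independent, convergent rule with profile $\omega$ exists if and only if $S(\omega)<\infty$. For $\omega(k)=k/\log^s(k+e^{2s})$ with $s\ge0$, it exists if and only if $s>2$.*

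*Proof.* Combine Corollary 4.1 and Theorem 4.2. For the stated profiles, the terms of $S(\omega)$ are of order $1/(k\log^{s/2}k)$. ∎

## 5 Examples

### 5.1 Finite Windows

A rule that reads finitely many samples has $\operatorname{osc}_k=0$ for large $k$, so Theorem 4.1 applies. Any two of the three desired properties can be achieved in this class. Write $x_{k,j}$ for column $j$ of $x_k$, and read division by zero as zero.

- The rule $x_1\mathbf 1$ is symmetric, and converges by Lemma A.2.
- The rule $x_{1,1}/\|x_{2,1}\|$ is scale-independent, and converges by Lemma A.2.
- The rule $\sum_jx_{1,j}/\|x_{2,j}\|$ is symmetric and scale-independent, so it fails.

The mean update of the third rule is always a positive combination of the true gradients. Making the weights independent of the gradients therefore does not remove the obstruction.

### 5.2 Moving Averages and MO-A2C

Let $\bar x_0,\bar x_1,\dots$ be the batch means, newest first. For $0<\beta<1$, let
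$$Z=(1-\beta)\sum_{l\ge0}\beta^l\bar x_{l+1}.$$
A locally Hölder function of such averages, formed from any features of the batches, has profile $\omega(k)=k$ directly from the definition. The next result also covers discontinuous operations such as normalization and minimum-norm weights.

**Proposition 5.1.** *Let $\Phi=F(x_1,\dots,x_B,Z)$, where $F$ is semialgebraic and locally bounded in its last argument. Then $\Phi$ has profile $\omega(k)=k$.*

*Proof.* See Appendix D. ∎

Let $\alpha(Z)$ be a semialgebraic choice of minimizer of $\|Z\alpha\|$ over $\Delta$. The rule $\bar x_0\alpha(Z)$ is the actor update of MO-A2C with an exponential average over earlier episodes.

**Corollary 5.1.** *The rule $\bar x_0\alpha(Z)$ fails for every $B$ and every $\beta\in(0,1)$.*

*Proof.* We have $m(p)=G(p)\bar\alpha(p)$, where $\bar\alpha(p)=\mathbb E_p\alpha(Z)$. Appendix D gives (2) for $\alpha(Z)$ as well, so $\bar\alpha$ is continuous on each $\mathcal P(\mathcal X)$.

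Suppose (4) holds, and let $p_0\in\mathcal P$ have mean zero. For any matrix $G$, there are laws on the same support with mean $tG$ that tend to $p_0$ as $t\to0$. Hence $\langle Gw,G\bar\alpha(p_0)\rangle\ge0$ for all $G$, which forces $\bar\alpha(p_0)=w$.

Now multiply column $j$ of all samples by $t>0$. The new weights satisfy $\|\sum_{l\ne j}\alpha_lz_l\|\le2t\|z_j\|$, where the $z_l$ are the columns of the original $Z$. These columns are almost surely linearly independent, by (11) applied to $\det Z^\top Z$. So the weights tend to $e_j$ as $t\to0$. This gives $w=e_j$ for every $j$, a contradiction. ∎

## 6 Conclusion

A convergent aggregation rule that forgets quickly has committed to one linear preference, and scale independence reduces that preference to one objective. Avoiding this requires precisely that $S(\omega)<\infty$.

The counterexamples are nonconvex and use state-dependent unbiased noise. We do not claim that they arise from a particular policy-gradient estimator, and the size $\varepsilon$ of the failure depends on the rule. Methods that freeze their scales, lengthen their averages over time, or use reference values of the objectives lie outside the theorem. The rule (3) establishes the threshold and is not designed to be efficient.

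# Supplementary Material

## A Lemmas Needed for the Theorems

In this appendix $\Phi$ has a profile $\omega$. Replacing all entries after the $k$-th by a fixed letter changes $\Phi$ by at most $\operatorname{osc}_k$. Thus, on compact subsets of $\mathcal P(\mathcal X)$,
$$\|m(p)-m(p')\|\le C\big(k\|p-p'\|+e^{-c\omega(k)}\big)\qquad\text{for all }k. \tag{6}$$
In particular, $m$ is continuous on $\mathcal P(\mathcal X)$.

**Lemma A.1 (averaging).** *Fix a problem and a bounded Lipschitz map $\psi:\mathbb R^n\to\mathbb R^n$. Put $\xi_i=\langle\psi(\theta_i),\Phi_i-m(p_{\theta_i})\rangle$. Then $\sum_i\mu_i\xi_i$ converges almost surely, and $\mathbb E\sup_k|\sum_{i<k}\mu_i\xi_i|\le C\mu$.*

*Proof.* Add the zero matrix to the alphabet to allow for padding. Let $\mathcal F_i$ be generated by the samples of iterations before $i$. Fix $0<b<a-1/2$, and put $k_i=\lceil(i+1)^b\rceil$ and $i'=i-k_i+1\ge0$.

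During iterations $i',\dots,i$ the parameter moves by at most $Ck_i\mu_i$. Given $\mathcal F_{i'}$, the samples of these iterations are therefore within total variation $Ck_i^2\mu_i$ of independent draws from $p_{\theta_{i'}}$. By (2) and (6),
$$|\mathbb E[\xi_i|\mathcal F_{i'}]|\le C\big(k_i^2\mu_i+e^{-c\omega(k_i)}\big)\le C(i+1)^{2b-a}.$$
After multiplication by $\mu_i$, these terms sum to at most $C\mu$.

The remainder is $\xi_i-\mathbb E[\xi_i|\mathcal F_{i'}]=\sum_{0\le l<k_i}D_{i,l}$, where
$$D_{i,l}=\mathbb E[\xi_i|\mathcal F_{i-l+1}]-\mathbb E[\xi_i|\mathcal F_{i-l}].$$
For fixed $l$ these are bounded martingale differences in $i$. Hence $\sum_{i:k_i>l}\mu_iD_{i,l}$ converges almost surely. By Doob's inequality, the expected supremum of its absolute partial sums is at most
$$C\Big(\sum_{i:k_i>l}\mu_i^2\Big)^{1/2}\le C\mu(l+1)^{-(a-1/2)/b}.$$
This bound is summable in $l$, which proves both claims. ∎

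**Lemma A.2 (descent).** *If $w\in\Delta$ satisfies (4), then $w^\top J(\theta_i)$ converges almost surely and (5) holds. If (4) is also strict whenever $\sigma(G(p))>0$, the rule converges.*

*Proof.* Let $f=w^\top J$ and $\gamma_i=\langle\nabla f(\theta_i),m(p_{\theta_i})\rangle\ge0$. With $\psi=\nabla f$, smoothness gives
$$f(\theta_{i+1})\le f(\theta_i)-\mu_i\gamma_i-\mu_i\xi_i+C\mu_i^2.$$
Since $f$ is bounded below, Lemma A.1 yields (5), the convergence of $f(\theta_i)$, and $\sum\mu_i\gamma_i<\infty$.

Write $\sigma_i=\sigma(\nabla J(\theta_i))$. In the strict case, compactness and continuity bound $\gamma_i$ away from zero whenever $\sigma_i\ge\varepsilon$. So $\sum\mu_i\mathbb I\{\sigma_i\ge\varepsilon\}<\infty$ for every $\varepsilon>0$. Also $|\sigma_{i+1}-\sigma_i|\le C\mu_i$ and $\sum\mu_i=\infty$. If $\sigma_k\ge2\varepsilon$, the tail of the former sum from $k$ is therefore at least $c\varepsilon$. This can happen for only finitely many $k$. ∎

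**Lemma A.3 (unique continuation).** *Let $S(\omega)=\infty$. Let $\mathcal X$ lie in no affine hyperplane, and let $U$ be the set of laws with support exactly $\mathcal X$. Then $m$ is smooth on $U$. Let $h$ be a polynomial in $p$, $m(p)$ and finitely many partial derivatives of $m$. If $h$ vanishes on a nonempty relatively open subset of the intersection of $U$ with an affine subspace, it vanishes on that whole intersection.*

*Proof.* Let $\Phi^{(l)}$ be $\Phi$ with all entries after the $2^l$-th replaced by a fixed letter, and let $\Phi^{(-1)}=0$. Then $m=\sum_{l\ge0}q_l$, where
$$q_l(p)=\sum_{x\in\mathcal X^{2^l}}(\Phi^{(l)}-\Phi^{(l-1)})(x)\prod_kp(x_k).$$

Let $p$ lie in a compact $K\subset U$, and let $v$ be a real vector with zero sum and $\|v\|\le1$. Then $\sum_x|p(x)+\mathrm iv(x)|\le1+C\|v\|^2$. After normalization, these moduli form a law in a fixed compact subset of $U$. Applying (2) to that law gives
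$$\|q_l(p+\mathrm iv)\|\le C\exp\big(C2^l\|v\|^2-c\omega_l\big).$$
For small $\delta>0$, it follows that $\|q_l\|\le Ce^{-c\omega_l}$ on
$$T_l=\{p+\mathrm iv:\ p\in K,\ \|v\|\le\delta d_l\}.$$

Apply this to a compact neighborhood of $K$ and shrink $\delta$. Cauchy's estimates give bounds of the same form for each derivative of $q_l$, because powers of $d_l^{-1}$ are absorbed by $e^{-c\omega_l}$. Hence $m$ is smooth. The sets $T_l$ decrease with $l$, so substituting $\sum_{t\le l}q_t$ for $m$ in $h$ gives polynomials $h_l$ with
$$|h_l|\le C\ \text{ on }T_l,\qquad |h-h_l|\le Ce^{-c\omega_l}\ \text{ on }K. \tag{7}$$
From now on $c$ is fixed.

By convexity it suffices to treat a segment in $U$, parametrized by $[-1,b]$, with $h=0$ on $[-1,0]$. Choose $K$ to contain a slightly longer segment. Shrink $\delta$ so that $\delta d_0\le1$ and $|h_l|\le C$ on every complex disc of radius $\delta d_l$ centered in $[0,b]$. Put $h^*(t)=\max_{[-1,t]}|h|$.

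The two-constants theorem (Ransford, 1995, §4.3), applied to a slit disc, gives an absolute $\kappa\in(0,1)$ with the following property. A holomorphic function bounded by $C\ge1$ on the unit disc, and by $\eta$ on $(-1,0]$, is bounded by $C\eta^\kappa$ on $[0,1/2]$. Applying this to $h_l$ and using (7), we obtain for $t\in[0,b]$
$$h^*(t)\le e^{-c\omega_l}\quad\Longrightarrow\quad h^*\big(\min\{b,t+\delta d_l/2\}\big)\le C'e^{-\kappa c\omega_l}.$$

Fix an integer $s$ with $\kappa2^{s/2}\ge2$. The right side is at most $C'e^{-2c\omega_{l-s}}$, and hence at most $e^{-c\omega_{l-s}}$ once $l-s$ is large.

Take any large $l_0$. Since $d_l$ is nonincreasing and has infinite sum, there is $N$ with $\frac\delta2\sum_{\nu=1}^Nd_{l_0+\nu s}\ge b$. Start at $t=0$ and $l=l_0+Ns$, and apply the implication $N$ times. This gives $h^*(b)\le e^{-c\omega_{l_0}}$. Let $l_0\to\infty$. ∎

**Extending a noise law.** We use the following construction twice. Let $J$ satisfy Assumption 1, and let $\tilde p_\theta$ satisfy Assumption 2 on a set $\Omega$. Take a simplex in $\mathbb R^{n\times r}$ whose interior contains the closure of $\nabla J(\mathbb R^n)$. Let $q(G)$ be the law on its vertices with mean $G$. If $\chi:\mathbb R^n\to[0,1]$ is Lipschitz and vanishes off $\Omega$, then
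$$p_\theta=\chi(\theta)\tilde p_\theta+(1-\chi(\theta))\,q(\nabla J(\theta)) \tag{8}$$
satisfies Assumption 2 everywhere.

**Lemma A.4 (some objective improves).** *If $\Phi$ does not fail, then $\max_j\langle g_j(p),m(p)\rangle>0$ for every $p\in\mathcal P$ with $\sigma(G(p))>0$.*

*Proof.* Suppose $\langle g_j,m(p)\rangle\le0$ for all $j$, where $g_j=g_j(p)$. Let $J_j(\theta)=\phi(\langle g_j,\theta\rangle)$, where $\phi$ is smooth, constant near $-\infty$, and equal to the identity on $[-2,\infty)$. By (8), we can take $p_\theta=p$ on
$$\Omega_0=\{\theta:\min_j\langle g_j,\theta\rangle\ge-1\}.$$
As long as $\theta_0,\dots,\theta_{k-1}\in\Omega_0$,
$$\langle g_j,\theta_k\rangle\ge\langle g_j,\theta_0\rangle-\sum_{i<k}\mu_i\langle g_j,\Phi_i-m(p_{\theta_i})\rangle.$$
For $\theta_0$ near zero, Lemma A.1 shows that the iterates remain in $\Omega_0$ with probability $1-O(\mu)$. There $\sigma(\nabla J)=\sigma(G(p))>0$, so $\Phi$ fails. ∎

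## B Proof of Theorem 4.1

Assume that $\Phi$ does not fail. Fix an alphabet $\mathcal X$ with $0$ in the interior of its convex hull, and let $U$ be as in Lemma A.3. We first show that some $w$ satisfies (4) on $U$. Otherwise, Steps 1–4 construct a problem with an attracting cycle.

Choose $p_0\in U$ with mean zero. Choose a linear map $L$ from matrices to zero-sum signed measures on $\mathcal X$ such that $LG$ has first moment $G$. For some $\rho>0$,
$$p_{g,c}=p_0+L(gc^\top)\in U\qquad\text{whenever }\|g\|\le2\rho,\ c\in[-1,1]^r.$$
In this appendix $c$ always denotes such a vector. Lemma A.4 gives
$$\langle g,m(p_{g,c})\rangle>0\qquad\text{if }g\ne0\text{ and }c>0. \tag{9}$$

Let $U_+=\{p\in U:\sigma(G(p))>0\}$. By Lemma A.4, $m\neq0$ on $U_+$. This set is open, and it is dense in $U$ because $n\ge r$. It is also connected. Indeed, it is the union over unit vectors $u$ of the convex sets $\{p\in U:G(p)^\top u>0\}$, each of which meets the connected set $\{p_{\rho u,\mathbf 1}:\|u\|=1\}\subset U_+$.

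### Step 1: A law at which transverse errors can be damped

For $p\in U_+$, let the columns of $N$ be an orthonormal basis of $m(p)^\perp$. Define an $(n-1)\times(n-1)$ matrix $M(p)$ by
$$M(p)y=N^\top Dm(p)\big[L(Ny\mathbf 1^\top)\big].$$
Let $O\subset U_+$ be the open set on which $M(p)$ is invertible and has nonzero trace. These conditions do not depend on $N$. We claim that $O\ne\emptyset$.

Put $h(g)=m(p_{g,\mathbf 1})$, and let $\hat h=h/\|h\|$ on $0<\|g\|<2\rho$. The restriction of $D\hat h$ to $h^\perp$ has matrix $M/\|h\|$, and $\operatorname{div}\hat h=\operatorname{tr}M/\|h\|$.

*The trace.* By (9), the flux of $\hat h$ through $\|g\|=\rho$ is positive. Its flux through $\|g\|=\varepsilon$ tends to zero with $\varepsilon$. So $\operatorname{tr}M$ is nonzero somewhere. Lemma A.3, applied to
$$\|h\|^2\operatorname{tr}M=\|h\|^2\operatorname{tr}Dh-h^\top(Dh)h,$$
shows that it is nonzero for a dense set of $g$.

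*Invertibility.* By Sard's theorem, $\hat h$ has a regular value $u$ on the unit sphere. For all small $s>0$, continuity and (9) give $\langle z,h(su+z)\rangle>0$ whenever $z\perp u$ and $\|z\|=\rho$. By Brouwer's theorem, the projection of $h(su+z)$ onto $u^\perp$ vanishes at some $z\perp u$ with $\|z\|<\rho$. There (9) gives $\hat h(su+z)=u$.

Thus $\langle u,g\rangle$ takes uncountably many values on the one-dimensional manifold $\hat h^{-1}(u)$. At some point of this manifold, the tangent line $\ker D\hat h$ is therefore not contained in $u^\perp$. The matrix $M$ is invertible at that point and nearby, which proves the claim.

*Damping.* We next show that, for $p\in O$, there is a **symmetric** matrix $H$ such that all eigenvalues of $MH$ are positive.

The bilinear form of $M$ is nondegenerate and not skew-symmetric. In dimension at least two, both properties pass to some hyperplane $v^\perp$. The restriction is nondegenerate when $v^\top M^{-1}v\ne0$, which holds for a dense set of $v$, and it is not skew-symmetric for a nonempty open set of $v$. Repeating this gives an invertible matrix $R$ such that all leading principal minors of $R^\top MR$ are nonzero.

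By the theorem of Fisher and Fuller (1958), a real matrix with nonzero leading principal minors can be multiplied by a real diagonal matrix $\Lambda$ so that all eigenvalues of the product are positive. Apply this to $R^\top MR$ and take $H=R\Lambda R^\top$. Then $MH$ is similar to $R^\top MR\Lambda$.

### Step 2: Separation

Suppose that no $w\in\Delta$ satisfies (4) on $U$. Put
$$V(p)=\big(m(p),\ G(p)^\top m(p)\big)\in\mathbb R^{n+r}.$$
We claim that $0$ lies in the interior of $\operatorname{conv}V(U_+)$.

If not, there is $(b,w)\neq0$ with $\langle b+G(p)w,m(p)\rangle\ge0$ on $U_+$, and hence on $U$. By (9), the restriction of $\hat h$ to each sphere $\|g\|=\varepsilon$ is homotopic to $g/\|g\|$, so it is onto. If $b\ne0$, choose $g$ on this sphere with $\hat h(g)=-b/\|b\|$. This gives $\|b\|\le\varepsilon|\mathbf 1^\top w|$, which is false for small $\varepsilon$.

So $b=0$. Now (9) gives $c^\top w\ge0$ for all $c\in(0,1]^r$, and therefore $w\ge0$. Normalizing $w$ contradicts our supposition.

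### Step 3: An embedded closed orbit

Since $U_+$ is open and connected, there is a smooth loop $p:\mathbb R/\mathbb Z\to U_+$ that meets $O$ and has $0$ in the interior of $\operatorname{conv}\{V(p(t))\}$. Both properties survive small perturbations.

We may also assume that the vectors $V(p(t))$ span $\mathbb R^{n+r}$ on every open arc. Indeed, by Lemma A.3 and Step 2, $V$ maps no nonempty open set into a proper subspace. Given an arc, we can therefore perturb the loop at $n+r$ times in it, one after another, to make their images independent. Spanning on that arc is thus an open and dense condition on smooth loops. Apply Baire's theorem to the arcs with rational endpoints.

The integrals $\int\zeta(t)V(p(t))\,dt$, over smooth positive $\zeta$, form a convex cone. Its closure contains every $V(p(t))$, so the cone is dense in $\mathbb R^{n+r}$ and hence equal to it. Consequently, the space
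$$E=\Big\{\zeta\in C^\infty(\mathbb R/\mathbb Z):\int\zeta\,V(p)\,dt=0\Big\}$$
contains a positive function $\zeta_0$. For each $\zeta\in E$, the curve $\gamma_\zeta(t)=-\int_0^t\zeta\,m(p)$ is closed.

We now remove self-intersections. Choose $\delta>0$ such that $\langle m(p(s)),m(p(t))\rangle>0$ whenever $s,t$ are within distance $\delta$. If $\zeta>0$, then $\gamma_\zeta$ is injective on every arc of length $\delta$.

For $s\ne t$, the linear map $\zeta\mapsto\gamma_\zeta(t)-\gamma_\zeta(s)$ sends $E$ onto $\mathbb R^n$. This is because $\int\zeta V(p)$ can be prescribed independently on the two arcs between $s$ and $t$. By compactness, a single finite-dimensional subspace $E'\subset E$ gives surjectivity for all pairs at distance at least $\delta/2$. Therefore
$$\{(\zeta,s,t):\ \zeta\in\zeta_0+E',\ \operatorname{dist}(s,t)>\delta/2,\ \gamma_\zeta(s)=\gamma_\zeta(t)\}$$
is empty or a manifold of dimension $\dim E'+2-n<\dim E'$. Its projection to $\zeta_0+E'$ has measure zero, so some positive $\zeta$ gives an embedding.

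Reparametrize by $\tau=\int\zeta$, and write $G(\tau)=G(p(\tau))$. We obtain an embedded curve $\gamma$ of some period $T$ such that
$$\gamma'(\tau)=-m(p(\tau)),\qquad\int_0^TG(\tau)^\top\gamma'(\tau)\,d\tau=0.$$

### Step 4: A problem for which the orbit attracts

The normal bundle of $\gamma$ is an orientable bundle over a circle, so it has a smooth periodic orthonormal frame $N(\tau)$. Use coordinates $\theta=\gamma(\tau)+N(\tau)y$ near the curve, and express $M(\tau)=M(p(\tau))$ in this frame.

Choose $\tau_*$ with $p(\tau_*)\in O$, and take $H$ from Step 1. Lyapunov's matrix theorem and continuity give $P\succ0$ and $\kappa>0$ such that
$$PM(\tau)H+(M(\tau)H)^\top P\succeq\kappa P$$
on an arc around $\tau_*$. Let $\chi\ge0$ be a nonzero smooth function supported in that arc. For a constant $\lambda>0$ to be chosen, define
$$J(\theta)=\int_0^\tau G^\top\gamma'+G(\tau)^\top N(\tau)y+\frac\lambda2\chi(\tau)(y^\top Hy)\mathbf 1,$$
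$$p_\theta=p(\tau)+L\big(\nabla J(\theta)-G(\tau)\big).$$

The function $J$ is periodic in $\tau$ by Step 3, and $\nabla J=G(\tau)$ on the curve. So, in a thin tube, $p_\theta$ belongs to $U_+$ and has mean $\nabla J(\theta)$. The curve $\gamma$ solves $\dot\theta=-m(p_\theta)$.

The term containing $\lambda$ adds $\lambda\chi NHy\mathbf 1^\top+O(\|y\|^2)$ to $\nabla J$. In the tube, the differential equation therefore reads
$$\dot\tau=1+O(\|y\|),\qquad\dot y=\big(\Gamma(\tau)-\lambda\chi(\tau)M(\tau)H\big)y+O(\|y\|^2),$$
where $\Gamma$ does not depend on $\lambda$. Hence, for some $C_1>0$ independent of $\lambda$,
$$\frac d{dt}\,y^\top Py\le(C_1-\lambda\kappa\chi)\,y^\top Py+O(\|y\|^3).$$
Choose $\lambda$ so that $C_1+1-\lambda\kappa\chi$ has mean zero. Then
$$W(\theta)=y^\top Py\ \exp\Big(-\int_0^\tau(C_1+1-\lambda\kappa\chi)\Big)$$
is well defined, and $\dot W\le-W+O(\|y\|^3)\le-W/2$ on a sufficiently thin tube $\{W\le3\eta\}$.

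Multiply $J$ and $W$ by a smooth cutoff equal to one near this tube. Extend $p_\theta$ by (8), keeping it unchanged on the tube $\{W\le2\eta\}$. This gives a problem with compactly supported objectives. Below, the sets $\{W\le\cdot\}$ still denote these tubes.

Suppose $\theta_0,\dots,\theta_{k-1}\in\{W\le\eta\}$. For small $\mu$, the point $\theta_k$ lies in $\{W\le2\eta\}$, and
$$W(\theta_k)\le W(\theta_0)-\sum_{i<k}\mu_i\langle\nabla W(\theta_i),\Phi_i-m(p_{\theta_i})\rangle+C\mu^2.$$
By Lemma A.1, iterates started in $\{W<\eta/2\}$ remain in $\{W\le\eta\}$ forever with probability $1-O(\mu)$. On this compact tube, $\sigma(\nabla J)$ is bounded away from zero. Thus $\Phi$ fails, a contradiction.

### Step 5: One preference for all laws, and its uniqueness

We have shown that some $w\in\Delta$ satisfies (4) on $U$. By continuity it does so on all of $\mathcal P(\mathcal X)$. The set of such $w$ is compact and shrinks when $\mathcal X$ grows. Any finitely many alphabets lie in a single alphabet of the kind considered here. The finite intersection property therefore gives a $w$ satisfying (4) on $\mathcal P$.

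For uniqueness, fix $g$ with $\|g\|=\rho$, and put $\varphi(c)=\langle g,m(p_{g,c})\rangle$ for $c\in(-1,1)^r$. By (9) and Lemma A.3, $\varphi\ne0$ on a dense open set. Any $w\in\Delta$ satisfying (4) has $(c^\top w)\varphi(c)\ge0$. Hence
$$\operatorname{sign}\langle g,m(p_{g,c})\rangle=\operatorname{sign}(c^\top w)\quad\text{for a dense open set of }c. \tag{10}$$
Two distinct points of $\Delta$ give opposite signs of $c^\top w$ on a nonempty open set, so $w$ is unique. The remaining assertions follow from Lemma A.2. ∎

## C Proof of Theorem 4.2

Every $Y_{l,t}$ is unchanged when the columns are rescaled or permuted. So $\Phi^\omega$ is scale-independent and symmetric, provided the series converges.

**Memory.** Fix an alphabet, and let $s_*>0$ be a lower bound on the norms of its nonzero columns. If $Y_{l,t+1}\ne Y_{l,t}$, then $u_l\ne0$, and for some $j$,
$$\langle u_l,z_{t,j}-z_{t+1,j}\rangle>(\varepsilon_t-\varepsilon_{t+1})s_{l,j}\ge d_ts_*.$$
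In particular, $\|Z_t-Z_{t+1}\|\ge d_ts_*$.

Under a uniform permutation of the first $2^{t+1}$ entries, $Z_{t+1}$ is fixed and $Z_t$ is the mean of $2^t$ draws without replacement. Hoeffding (1963) shows that the mean of $k$ such draws from an interval of length $\ell$ deviates from the population mean by at least $\varepsilon$ with probability at most $2e^{-2k\varepsilon^2/\ell^2}$. Applying this to each matrix entry gives, for every sequence in the alphabet,
$$\|\operatorname{Sym}_{t+1}(Y_{l,t+1}-Y_{l,t})\|\le Ce^{-c2^td_t^2}=Ce^{-c\omega_t}.$$
So (3) converges uniformly.

If $2^\nu\le k<2^{\nu+1}$, the only terms that depend on entries after the $k$-th are the $Y_{l,l}$ with $l>\nu$ and the corrections with $t\ge\nu$. Their total contribution is at most $Ce^{-c\omega_\nu}\le Ce^{-c\omega(k)/2}$. This proves (2).

**Mean update.** Independent samples are exchangeable, so the expected corrections telescope:
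$$m(p)=\sum_l2^{-l}e^{-\omega_l}\,\mathbb E_pY_{l,\infty},\qquad Y_{l,\infty}=\lim_{t\to\infty}Y_{l,t}.$$
Almost surely $Z_t\to G(p)$, and $\varepsilon_t\to0$. A proposal that is never vetoed therefore satisfies $\langle u_l,g_j(p)\rangle\ge0$ for all $j$. So the rule is conflict-free.

Suppose $\sigma(G(p))>0$. Almost surely, $s_{l,j}$ is eventually equal to the largest norm $s_j>0$ of column $j$ on the support of $p$. By Lemma 3.1, $u_l$ converges to the minimum-norm point $u\ne0$ of $\operatorname{conv}\{g_j(p)/s_j\}$, and $\langle u,g_j(p)\rangle>0$ for all $j$.

It follows that, almost surely, all proposals with large $l$ pass every test. Hence $\mathbb E_pY_{l,\infty}\to u$, and $\langle g_j(p),m(p)\rangle>0$ for every $j$. Lemma A.2, applied to each $w\in\Delta$, completes the proof. ∎

## D Proof of Proposition 5.1

Fix $\mathcal X$, a compact $K\subset\mathcal P(\mathcal X)$, and a closed ball $\mathcal B\supset\mathcal X$ centered at zero. We first show that every nonzero polynomial $Q$ satisfies
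$$\mathbb P_p(|Q(Z)|\le\varepsilon)\le C\varepsilon^{c}\qquad(p\in K). \tag{11}$$
The argument follows the usual decay estimates for self-similar measures, as in Kleinbock et al. (2004).

Let $d=\deg Q$. For polynomials $R$ of degree at most $d$, put $\|R\|=\max_{\mathcal B}|R|$. By compactness there is $\eta>0$ such that, for each $p\in K$, a batch mean takes every value in some affinely spanning set $\mathcal X'\subset\mathcal X$ with probability at least $\eta$.

No nonzero $R$ vanishes on a translate of
$$\mathcal Y=(1-\beta)(\mathcal X'+\beta\mathcal X'+\dots+\beta^{d-1}\mathcal X').$$
This follows by induction on $d$. Differences of translates of $R$ by elements of the first summand have lower degree and vanish on the remaining sum. They are therefore zero, which makes $R$ constant and hence zero. By compactness there is $c_0>0$ with $\max_{z\in\mathcal Y}|R(z+z_0)|\ge c_0\|R\|$ for all $R$ and all $z_0\in\mathcal B$.

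For $T\ge d$, write $Z=Z^{(T)}+\beta^TZ'$, where $Z^{(T)}$ collects the first $T$ terms and $Z'$ is independent of it and distributed as $Z$. Put $\tilde R(z)=R(Z^{(T)}+\beta^Tz)$. Equivalence of norms always gives $\|\tilde R\|\ge c_T\|R\|$, for some $c_T\in(0,1)$.

Conditioning on all but the first $d$ terms shows that $|R(Z^{(T)})|\ge c_0\|R\|$ with probability at least $\eta^d$. If $T$ is fixed large enough, this event implies $|\tilde R|\ge c_0\|R\|/2$ throughout $\mathcal B$. Iterating over $\nu$ independent blocks gives
$$\mathbb P_p\big(|Q(Z)|<\tfrac12c_0c_T^{\nu}\|Q\|\big)\le(1-\eta^d)^\nu,$$
which proves (11).

There are finitely many possible newest batches. The corresponding semialgebraic functions $F(x_1,\dots,x_B,\cdot)$ are all $C^1$ off the zero set of a single nonzero polynomial $Q$. A continuous semialgebraic function on $\{Q\neq0\}$ extends continuously by zero after multiplication by a suitable power of $Q$ (Bochnak et al., 1998, §2.6). Hence $\|D_ZF\|\le C|Q|^{-N}$ on $\mathcal B\setminus\{Q=0\}$ for some $N\ge1$.

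Changing the entries after the first $(l+1)B$ moves $Z$ by at most $C\beta^l$. For large $l$, on the event $|Q(Z)|\ge\beta^{l/(2N)}$, this changes $F$ by at most $C\beta^{l/2}$. The complementary event has exponentially small probability by (11), and $F$ is bounded. This proves (2) with $\omega(k)=k$. ∎
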